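# Hidden Entropy and Approximate State Abstraction for Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how exploitable the players of a two-player zero-sum Markov game (TZMG) must be when they learn and act through a state abstraction while their opponents see the ground state. Suppose that aggregated states have minimax Q-values within $\epsilon$, and let $H=1/(1-\gamma)$. Known arguments bound the duality gap by $O(\epsilon H^2)$, whereas a single agent need lose only $O(\epsilon H)$. We show that the best achievable gap is
$$\Theta\Big(\epsilon H\sqrt{\min\{I,H\}\min\{J,H\}}\Big),$$
where $I$ bounds the discounted entropy that the abstraction hides and $J$ bounds the total discounted entropy of the game. The upper bound comes from updating the aggregation weights by Bayes' rule, and Markov abstract policies also attain it. The lower bound holds for $\epsilon\le1-\gamma\le1/2$ and $6\le I\le J$, even with unlimited data. In particular, two hidden bits that never change can force a gap of order $\epsilon H^{3/2}$, and no more. Finally, we show that Q-value error and transition error multiply, and we give a horizon-free bound for deterministic games.

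## 1 Introduction

Two-player zero-sum Markov games (Shapley 1953; Littman 1994) are the basic model of competitive reinforcement learning. Their state spaces are often large, so it is common to merge similar states and to train on the merged description.

For Markov decision processes (MDPs), Abel, Hershkowitz, and Littman (2016) bounded the loss from merging states whose optimal Q-values are within $\epsilon$. Ishibashi, Abe, and Iwasaki (2025) carried this criterion over to TZMGs. They average each class of states with a fixed weight function and prove that an equilibrium of the averaged game has duality gap at most $12\epsilon H^3$, where $H=1/(1-\gamma)$. Their intermediate lemmas already yield $O(\epsilon H^2)$, which we take as the bound to beat.

Their evaluation has a feature that MDPs lack. A policy is trained on abstract states, but the best response that tests it sees ground states. How much is this extra sight worth? It seems nearly worthless, because merged states have almost the same Q-values.

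We show that it can be the dominant source of error, and we determine its worth up to a constant factor (Theorems 1 and 2). Three cases illustrate the answer.

| Chance in the ground game | Best gap achievable through the abstraction |
|---|---|
| Total entropy at most a constant $J\ge6$ | $\Theta(\epsilon H)$ |
| An unchanging hidden variable with $k$ values, and arbitrary visible noise | $\Theta(\epsilon H^{3/2}\sqrt{\ln k})$ |
| Unrestricted | $\Theta(\epsilon H^2)$ |

Fixed weights can lose $\Omega(\epsilon H^2)$ even in the first case. We first prove the upper bound, using posterior weights. We then construct games in which no method that sees only abstract states does better. Lastly, we treat model similarity and deterministic games.

**Related Literature.** Li, Walsh, and Littman (2006) organize the abstraction criteria for MDPs. Fixed weights can cost order $\epsilon H^2$ there (Tsitsiklis and Van Roy 1996; Van Roy 2006). Under various error measures, one factor of $H$ is removed by on-policy weights (Van Roy 2006), robust aggregation (Petrik and Subramanian 2014), optimism (Dong, Van Roy, and Zhou 2019), or policy gradients (Russo 2020). Theorem 2 shows that no method restricted to abstract observations does this for games in general. Viewing an abstraction as partial observability is a known idea (Bai, Srivastava, and Russell 2016). Kandemir and Çelikok (2026) give tight single-agent bounds for acting through a model-similarity abstraction.

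For games, Sandholm and Singh (2012) and Kroer and Sandholm (2018) bound abstraction error through discrepancies in payoffs and transitions. Johanson et al. (2012) train an abstract player against an unabstracted opponent, which requires access to the ground game.

Our information-theoretic tools come from repeated games with incomplete information (Aumann and Maschler 1995; Mertens and Zamir 1977). The closest result is that of Neyman (2013): over $n$ stages, a posterior martingale has variation $O(\sqrt{n\cdot\text{entropy}})$, and this order is tight. We borrow his use of Pinsker's inequality and his concatenation of independent blocks. Gossner (2011) uses a similar entropy argument for reputations. These bounds scale with the range of the payoffs. Our task is to obtain a bound proportional to $\epsilon$, and to attain it while the hidden state has almost no effect on $Q^*$. For the former we subtract a potential, as in reward shaping (Ng, Harada, and Russell 1999).

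## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

Let $\mathcal M=\langle\mathcal S,\mathcal A_1,\mathcal A_2,P,R,\gamma\rangle$ be a finite TZMG with rewards in $[0,1]$ and $\gamma\in(0,1)$. At time $t\ge0$ the players simultaneously choose $\boldsymbol a_t=(a_{1,t},a_{2,t})$. Player 2 pays $R(s_t,\boldsymbol a_t)$ to player 1, and $s_{t+1}\sim P(\cdot|s_t,\boldsymbol a_t)$. Policies may depend on all past states and actions. The value of a profile $\boldsymbol\pi$ is
$$V^{\boldsymbol\pi}(s)=\mathrm E_s^{\boldsymbol\pi}\sum_{t\ge0}\gamma^tR(s_t,\boldsymbol a_t).$$
Our examples use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to every reward changes no difference of values.

### 2.2 Nash Equilibrium

Write $\operatorname{val}$ for the value of a matrix game. It is $1$-Lipschitz in the maximum norm. By Shapley (1953), the equations
$$Q^*(s,\boldsymbol a)=R(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)V^*(s'),\qquad V^*(s)=\operatorname{val}Q^*(s,\cdot)$$
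have a unique solution, and each player can guarantee $V^*(s)$ against all policies. Distance from equilibrium is measured by the duality gap
$$\mathrm{GAP}(\boldsymbol\pi)=\sup_{s,\pi_1',\pi_2'}\big(V^{\pi_1',\pi_2}(s)-V^{\pi_1,\pi_2'}(s)\big).$$

We write $\mathrm{Ent}$ for entropy in nats, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for half the $\ell_1$ distance.

## 3 State Abstraction

### 3.1 Abstract Games with Fixed and Posterior Weights

Let $\phi:\mathcal S\to\mathcal S_A$ be a surjective aggregation function with classes $G(x)=\phi^{-1}(x)$. Let $w>0$ be a weight function that sums to one on each class. We call $(\mathcal M,\phi,w)$ an *instance*, and put
$$p(x'|s,\boldsymbol a)=\sum_{s'\in G(x')}P(s'|s,\boldsymbol a).$$
The abstract game $\mathcal M_A$ of Ishibashi et al. averages $R$ and $p$ over each class with the weights $w$. A Markov equilibrium of $\mathcal M_A$, composed with $\phi$, is denoted by $\boldsymbol\pi^*_{GA}$.

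We instead use $w$ as a prior. An *abstract history* is a sequence $\tau=(x_0,\boldsymbol a_0,\dots,x_t)$, and $x(\tau)$ denotes its last state. Let $b_{(x_0)}$ be $w$ restricted to $G(x_0)$, and define recursively
$$R_B(\tau,\boldsymbol a)=\sum_sb_\tau(s)R(s,\boldsymbol a),\qquad P_B(x'|\tau,\boldsymbol a)=\sum_sb_\tau(s)p(x'|s,\boldsymbol a),$$
$$b_{\tau\boldsymbol ax'}(s')=\frac{\sum_sb_\tau(s)P(s'|s,\boldsymbol a)}{P_B(x'|\tau,\boldsymbol a)}\qquad\text{for }s'\in G(x').$$
Only extensions with $P_B(x'|\tau,\boldsymbol a)>0$ are kept. These histories are the states of the *posterior game* $\mathcal M_B$.

Along any play of $\mathcal M$, with $x_t=\phi(s_t)$ and abstract history $\tau_t$, we have
$$b_{\tau_{t+1}}(s_{t+1})\ge b_{\tau_t}(s_t)\frac{P(s_{t+1}|s_t,\boldsymbol a_t)}{P_B(x_{t+1}|\tau_t,\boldsymbol a_t)}>0.\tag{1}$$

For a bounded function $W$ of histories and a state $s$ with $b_\tau(s)>0$, let
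$$T_sW(\tau,\boldsymbol a)=R(s,\boldsymbol a)+\gamma\sum_{x'}p(x'|s,\boldsymbol a)W(\tau\boldsymbol ax'),\qquad TW(\tau,\boldsymbol a)=\sum_sb_\tau(s)T_sW(\tau,\boldsymbol a).$$
The operator $T$ depends only on $R_B$ and $P_B$. By contraction, $V_B(\tau)=\operatorname{val}TV_B(\tau,\cdot)$ has a unique bounded solution. We study two profiles.

- The profile $\boldsymbol\pi_B^*$ plays any equilibrium of the matrix $TV_B(\tau,\cdot)$ at each $\tau$.
- The profile $\hat{\boldsymbol\pi}$ uses no memory. For $\rho:\mathcal S_A\to\Delta(\mathcal A_1)$, let $W^\rho$ be the bounded solution of
$$W^\rho(\tau)=\min_{a_2}\sum_{a_1}\rho(a_1|x(\tau))\,TW^\rho(\tau,\boldsymbol a).$$
Let $\hat\pi_1$ minimize $\sup_\tau(V_B(\tau)-W^\rho(\tau))$ over $\rho$, and define $\hat\pi_2$ symmetrically. A minimizer exists because $\rho\mapsto W^\rho$ is continuous in the supremum norm.

### 3.2 Learning Through an Abstraction

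An *abstract policy* maps abstract histories to mixed actions. A *blind procedure* receives, for every $x_0$ and every sequence of joint actions, the exact law of the abstract states and rewards when $s_0\sim w$ on $G(x_0)$. It returns a possibly random pair of abstract policies.

This covers every algorithm that controls both players, restarts at any abstract state in this way, and observes abstract states and rewards, however many samples it takes. The input determines $R_B$ and $P_B$. Hence blind procedures can produce $\boldsymbol\pi^*_{GA}$, $\boldsymbol\pi_B^*$ and $\hat{\boldsymbol\pi}$.

### 3.3 Hidden Entropy

Split the entropy of a transition into a visible part and a hidden part:
$$v(s,\boldsymbol a)=\mathrm{Ent}\,p(\cdot|s,\boldsymbol a),\qquad h(s,\boldsymbol a)=\mathrm{Ent}\,P(\cdot|s,\boldsymbol a)-v(s,\boldsymbol a)\ge0.$$
The *hidden entropy* and *total entropy* of an instance are
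$$I=\sup_{s,\boldsymbol\pi}\Big\{\ln\tfrac1{w(s)}+\mathrm E_s^{\boldsymbol\pi}\sum_t\gamma^{t+1}h(s_t,\boldsymbol a_t)\Big\},$$
$$J=\sup_{s,\boldsymbol\pi}\Big\{\ln\tfrac1{w(s)}+\mathrm E_s^{\boldsymbol\pi}\sum_t\gamma^{t+1}(h+v)(s_t,\boldsymbol a_t)\Big\}.$$
Neither depends on the rewards, and $I\le J$. We abbreviate
$$\Phi(I,J)=\sqrt{\min\{I,H\}\min\{J,H\}}.$$

## 4 Abstraction Based on Posterior Weights

### 4.1 Suboptimality in the Ground Game

We use the minimax-value criterion of Ishibashi et al.

**Assumption 1.** If $\phi(s)=\phi(g)$, then $|Q^*(s,\boldsymbol a)-Q^*(g,\boldsymbol a)|\le\epsilon$ for all $\boldsymbol a$.

**Theorem 1.** *Under Assumption 1,*
$$\mathrm{GAP}(\boldsymbol\pi_B^*)\le4\epsilon H\big(1+\sqrt5\,\Phi(I,J)\big),\qquad\mathrm{GAP}(\hat{\boldsymbol\pi})\le10\epsilon H\big(1+\sqrt5\,\Phi(I,J)\big).$$

Neither profile needs to know $\epsilon$, $I$ or $J$.

The theorem fails for fixed weights, as an example in the style of Van Roy (2006) shows. Let $\epsilon\le1-\gamma\le\frac12$. At a state $u$, player 1 either moves to an absorbing state, or pays $\gamma^3\epsilon H/7$ and moves to $y_1$. The other transitions are
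$$y_1\to u,\qquad y_2\to z_1,\qquad z_1\to z_1,\qquad z_2\to r,\qquad r\to z_1.$$
State $r$ yields reward $\epsilon$, and all remaining rewards are zero. Merge $\{y_1,y_2\}$ and $\{z_1,z_2\}$ with uniform weights. Then Assumption 1 holds and $I=J=\ln2$.

In $\mathcal M_A$, the class of $z_1$ has value $\gamma\epsilon H/(2+\gamma)$, so the class of $y_1$ has value at least $\gamma^2\epsilon H/6$. Thus $\boldsymbol\pi^*_{GA}$ pays at every visit to $u$, and its gap is at least $\gamma^3\epsilon H^2/14$.

### 4.2 Proofs for Theorem 1

**Proof of Theorem 1.** Let $U(x)$ be the midpoint of the range of $V^*$ on $G(x)$. Assumption 1 gives $|V^*(s)-U(\phi(s))|\le\epsilon/2$. Define the prediction error of the posterior game by
$$d_t=\mathrm{TV}\big(p(\cdot|s_t,\boldsymbol a_t),P_B(\cdot|\tau_t,\boldsymbol a_t)\big),\qquad D=\sup_{s,\boldsymbol\pi}\mathrm E_s^{\boldsymbol\pi}\sum_t\gamma^{t+1}d_t.$$
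The supremum includes policies that see the ground state. We use three lemmas. The first adapts Lemma 2 of Ishibashi et al.

**Lemma 1.** *For all $\tau$ and $s\in G(x(\tau))$, we have $|V_B(\tau)-V^*(s)|\le\epsilon H$. Consequently, $|V_B(\tau)-U(x(\tau))|\le\epsilon H$.*

**Lemma 2.** *Suppose that all the numbers $W(\tau)-U(x(\tau))$ lie in an interval of length $\beta$. Suppose also that an abstract policy $\pi_1$ satisfies $\sum_{a_1}\pi_1(a_1|\tau)TW(\tau,\boldsymbol a)\ge W(\tau)$ for all $\tau$ and $a_2$. Then, for every $s$ and every ground policy $\pi_2$,*
$$V^{\pi_1,\pi_2}(s)\ge W(\phi(s))-2\epsilon H-\beta D.$$
*The symmetric statement holds for player 2.*

**Lemma 3.** $D\le\sqrt5\,\Phi(I,J)$.

By Lemma 1, we may apply Lemma 2 to both players with $W=V_B$ and $\beta=2\epsilon H$. This gives
$$\mathrm{GAP}(\boldsymbol\pi_B^*)\le4\epsilon H(1+D).\tag{2}$$

For $\hat{\boldsymbol\pi}$, choose a state $g_x$ in each class, and let $\rho(\cdot|x)$ be a maximin strategy of $Q^*(g_x,\cdot)$. For $s\in G(x)$ and any $a_2$,
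$$\sum_{a_1}\rho(a_1|x)Q^*(s,\boldsymbol a)\ge V^*(g_x)-\epsilon\ge V^*(s)-2\epsilon.\tag{3}$$
Put $\bar V(\tau)=\sum_sb_\tau(s)V^*(s)$. Bayes' rule gives $T\bar V(\tau,\boldsymbol a)=\sum_sb_\tau(s)Q^*(s,\boldsymbol a)$. By (3), the monotone contraction defining $W^\rho$ maps $\bar V$ to a function that is at least $\bar V-2\epsilon$. Iterating and using Lemma 1,
$$W^\rho\ge\bar V-2\epsilon H\ge V_B-3\epsilon H.$$

The minimizer therefore satisfies $V_B-3\epsilon H\le W^{\hat\pi_1}\le V_B$, where the upper bound holds by monotonicity. Lemma 2 applies with $W=W^{\hat\pi_1}$ and $\beta=5\epsilon H$. It shows that $\hat\pi_1$ guarantees $V_B(\phi(s))-5\epsilon H(1+D)$. The same argument for player 2 gives $\mathrm{GAP}(\hat{\boldsymbol\pi})\le10\epsilon H(1+D)$. Lemma 3 completes both bounds. ∎

**Proof of Lemma 1.** Let $\Delta$ be the supremum of $|V_B(\tau)-V^*(s)|$ over $\tau$ and $s\in G(x(\tau))$. If $b_\tau(g)>0$, then $|T_gV_B(\tau,\boldsymbol a)-Q^*(g,\boldsymbol a)|\le\gamma\Delta$. Averaging over $g$ and using Assumption 1,
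$$|TV_B(\tau,\boldsymbol a)-Q^*(s,\boldsymbol a)|\le\epsilon+\gamma\Delta.$$
Taking matrix-game values gives $\Delta\le\epsilon+\gamma\Delta$. ∎

**Proof of Lemma 2.** Fix $\tau$ and $\boldsymbol a$, and let
$$F(g)=R(g,\boldsymbol a)+\gamma\sum_{x'}p(x'|g,\boldsymbol a)U(x').$$
Since $|F(g)-Q^*(g,\boldsymbol a)|\le\epsilon/2$, the function $F$ varies by at most $2\epsilon$ on a class. If $b_\tau(s)>0$, then
$$\begin{aligned}(T_sW-TW)(\tau,\boldsymbol a)={}&F(s)-\sum_gb_\tau(g)F(g)\\&+\gamma\sum_{x'}\big(p(x'|s,\boldsymbol a)-P_B(x'|\tau,\boldsymbol a)\big)\big(W(\tau\boldsymbol ax')-U(x')\big).\end{aligned}$$
Hence $|(T_{s_t}W-TW)(\tau_t,\boldsymbol a_t)|\le2\epsilon+\gamma\beta d_t$ along every play. Since $W$ is bounded, telescoping gives
$$V^{\pi_1,\pi_2}(s)-W(\phi(s))=\mathrm E\sum_t\gamma^t\big(T_{s_t}W(\tau_t,\boldsymbol a_t)-W(\tau_t)\big).\tag{4}$$
Given the ground history, $a_{1,t}$ has law $\pi_1(\cdot|\tau_t)$ and is independent of $a_{2,t}$. Therefore $\mathrm E[TW(\tau_t,\boldsymbol a_t)-W(\tau_t)]\ge0$, and (4) is at least $-2\epsilon H-\beta D$. ∎

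**Proof of Lemma 3.** Fix $s$ and $\boldsymbol\pi$. Write $h_t$ and $v_t$ for the entropies at $(s_t,\boldsymbol a_t)$, and set
$$\iota=\ln\tfrac1{w(s)}+\mathrm E\sum_t\gamma^{t+1}h_t,\qquad\nu=\mathrm E\sum_t\gamma^{t+1}v_t.$$
Then $\iota\le I$ and $\iota+\nu\le J$. Let
$$\Lambda_t=-\ln b_{\tau_t}(s_t)\ge0,\qquad K_t=\mathrm{KL}\big(p(\cdot|s_t,\boldsymbol a_t)\,\|\,P_B(\cdot|\tau_t,\boldsymbol a_t)\big).$$
Taking logarithms and expectations in (1),
$$\mathrm E\Lambda_{t+1}\le\mathrm E\Lambda_t+\mathrm E(h_t+v_t)-\mathrm E(v_t+K_t).$$
That is, $\mathrm EK_t\le\mathrm E(\Lambda_t-\Lambda_{t+1}+h_t)$. Multiply by $\gamma^{t+1}$ and sum over $t<N$. Every $\Lambda_t$ with $t\ge1$ receives a nonpositive coefficient. Letting $N\to\infty$,
$$\mathrm E\sum_t\gamma^{t+1}K_t\le\iota.\tag{5}$$

We now bound $D$ in three ways. First, $d_t\le1$ gives $D\le H$. Second, Pinsker's inequality $d_t\le\sqrt{K_t/2}$, Cauchy–Schwarz and (5) give $D\le\sqrt{HI/2}$.

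For the third bound, let $p,\hat p$ be distributions, let $x^\circ$ be a mode of $p$, and put $\zeta=|\sqrt p-\sqrt{\hat p}|$. Then
$$\sum_x\zeta(x)^2\le-2\ln\sum_x\sqrt{p(x)\hat p(x)}\le\mathrm{KL}(p\|\hat p),\qquad1-p(x^\circ)\le-\ln p(x^\circ)\le\mathrm{Ent}\,p.$$
Since $|p-\hat p|\le\zeta^2+2\zeta\sqrt p$, it follows that
$$\mathrm{TV}(p,\hat p)\le\sum_{x\ne x^\circ}|p(x)-\hat p(x)|\le\mathrm{KL}(p\|\hat p)+2\sqrt{\mathrm{KL}(p\|\hat p)\,\mathrm{Ent}\,p}.$$
Thus $d_t\le K_t+2\sqrt{K_tv_t}$. By (5) and Cauchy–Schwarz,
$$\mathrm E\sum_t\gamma^{t+1}d_t\le\iota+2\sqrt{\iota\nu}\le\sqrt{5\iota(\iota+\nu)}\le\sqrt{5IJ}.$$
The three bounds cover the cases $H\le I$, $I\le H\le J$ and $J\le H$, respectively. ∎

## 5 A Matching Lower Bound

Throughout this section, $0<\epsilon\le1-\gamma\le\frac12$. For larger $\epsilon$, the quantity $\epsilon H^2$ exceeds the trivial bound $H$ on the gap.

**Theorem 2.** *Let $6\le I_0\le J_0$. For every blind procedure there is an instance with two actions per player, satisfying Assumption 1 with $I\le I_0$ and $J\le J_0$, on which the output $\boldsymbol\pi$ has*
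$$\mathrm E\,\mathrm{GAP}(\boldsymbol\pi)\ge10^{-5}\,\epsilon H\,\Phi(I_0,J_0).$$

Since $\Phi(I_0,J_0)\ge2$, this matches Theorem 1 up to an absolute constant, which we have not optimized.

**Corollary 1.** *Let $4\le k\le2^H$. Consider the instances satisfying Assumption 1 in which $\phi$ deletes one coordinate that takes at most $k$ values and never changes, and in which $w\ge1/(2k)$. The best worst-case gap of a blind procedure on this class is $\Theta(\epsilon H^{3/2}\sqrt{\ln k})$.*

The opponent is essential. If player 2 has only one action, the ground value of $\boldsymbol\pi_B^*$, averaged over $s_0\sim w$, equals $V_B(x_0)$. By Lemma 1, the average loss is then at most $\epsilon H$, whatever the entropies. Our lower bound holds for this same average.

Blindness is also essential. By (3), a designer who knows $Q^*$ can choose abstract policies with gap at most $4\epsilon H$.

### 5.1 The Two-Coin Game

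In each round, player 1 names one of two coins, player 2 calls its outcome, and the loser pays $c$. After losing, player 2 may leave through an exit attached to the named coin.

One coin is rigged: it is slightly correlated with a hidden bit. Its exit is worth exactly $2c$ to an informed player 2. The minimax value after naming that coin is therefore the same however it falls, so $Q^*$ does not register the bias. An opponent can nevertheless ignore the exit and collect the bias in every round.

Formally, fix positive integers $m,\ell,L$ with $n:=m\ell\le H$ and $L\ge2\sqrt\ell$. Rounds $t=0,\dots,n-1$ are divided into $m$ blocks, and $j=\lfloor t/\ell\rfloor+1$ denotes the current block. Put
$$c=\frac{\gamma\epsilon H}{4(1+\epsilon)}\in\Big[\frac{\epsilon H}{12},\frac14\Big],\qquad q=\frac{\epsilon}{\gamma H}\in[\epsilon^2,1-\gamma].$$

We first define a *fair game* $\mathcal M^\circ$ on $\mathcal S_A$, with $\mathcal A_1=\mathcal A_2=\{\pm1\}$. Below, $y=(y_{-1},y_{+1})\in\{-L,\dots,L\}^2$ is a pair of counters, and $i,o\in\{\pm1\}$.

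- **State $\mathrm{bet}(t,y)$.** The reward is $0$. Independent fair signs $\eta_{-1},\eta_{+1}$ are drawn, and $y_i'=y_i+\eta_i\mathbf 1\{|y_i|<L\}$. The next state is $\mathrm{pay}(t,y',a_1,a_2\eta_{a_1})$.
- **State $\mathrm{pay}(t,y,i,o)$.** The reward is $-co$. If $o=a_2=-1$, the next state is $\mathrm{exit}(j,i)$. Otherwise it is $\mathrm{bet}(t+1,y)$, with $y$ reset to $(0,0)$ when a new block begins, or $\mathrm{end}(0)$ if $t=n-1$.
- **State $\mathrm{exit}(j,i)$.** The reward is $0$. The game moves to each of $\mathrm{end}(\pm1)$ with probability $q/2$, and otherwise stays.
- **State $\mathrm{end}(z)$, for $z\in\{-1,0,1\}$.** This state is absorbing, with reward $z/2$.

For $\omega\in\{\pm1\}^m$, we define a ground game $\mathcal M^\omega$ in which coin $\omega_j$ is rigged during block $j$. Its states are pairs $(x,\theta)$, where $\theta=(\theta_0,\dots,\theta_m)\in\{\pm1\}^{m+1}$ never changes, and $\phi(x,\theta)=x$. In block $j$, let
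$$f(y)=1+\frac{\theta_jy_{\omega_j}}{2L}\in\Big[\frac12,\frac32\Big].$$
Rewards and transitions are those of $\mathcal M^\circ$, with two changes.

1. At $\mathrm{bet}(t,y)$, the probability of each pair of signs is multiplied by $f(y')/f(y)$.
2. The probability of moving from $\mathrm{exit}(j,\omega_j)$ to $\mathrm{end}(z)$ is multiplied by $1-z\theta_0a_2$.

Both multipliers have mean one in the fair game, so the transitions are well defined. Set $w(x,\theta)=2^{-m-1}f(y)$ at bet and pay states, and $w(x,\theta)=2^{-m-1}$ elsewhere. These weights are within a factor of two of uniform.

### 5.2 Proofs for Theorem 2

**Proof of Theorem 2 and Corollary 1.** We use four properties of the construction.

**Lemma 4.** *Every $\mathcal M^\omega$ satisfies Assumption 1, and $V^*=0$ at bet states.*

**Lemma 5.** *For every $\omega$, the input to a blind procedure is the family of laws generated by $\mathcal M^\circ$.*

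**Lemma 6.** *For every $\omega$, we have $I\le3m$ and $J\le6n$.*

**Lemma 7.** *For every pair of abstract policies, the gap in $\mathcal M^\omega$, averaged over uniform $\omega$, is at least $\epsilon Hn/(1536L)$.*

By Lemma 5, the law of the output does not depend on $\omega$. Take $L=\lceil2\sqrt\ell\rceil\le3\sqrt\ell$. By Lemma 7, some $\omega$ has
$$\mathrm E\,\mathrm{GAP}(\boldsymbol\pi)\ge\frac{\epsilon H\sqrt{mn}}{4608}.\tag{6}$$

For the theorem, put $M=\min\{I_0/6,H\}$ and $N=\min\{J_0/6,H\}$, so that $1\le M\le N$. Choose $m=\lfloor M\rfloor$ and $\ell=\lfloor N/m\rfloor$. Then $M/2\le m\le M$ and $N/2\le n\le N$. Lemmas 4 and 6 show that the instance is admissible. Moreover $\sqrt{mn}\ge\Phi(I_0,J_0)/12$, so (6) proves the theorem.

In the corollary, $h=0$ and $I\le\ln(2k)$, so Theorem 1 gives the upper bound. For the lower bound, take $m=\lfloor\log_2k\rfloor-1$ and $\ell=\lfloor H/m\rfloor$. Then $\theta$ takes at most $k$ values and $w\ge1/(2k)$. Since $m\ge(\log_2k)/3$ and $n\ge H/2$, the claim follows from (6). ∎

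Lemma 5 also shows that $\mathcal M_A=\mathcal M^\circ$. The loss is thus unavoidable even when the abstract game predicts everything observable exactly.

**Proof of Lemma 4.** We verify Shapley's equations for the following values, none of which depends on $\theta$.

| State | Value |
|---|---|
| $\mathrm{end}(z)$ | $zH/2$ |
| $\mathrm{exit}(j,i)$ | $-2c/\gamma$ if $i=\omega_j$, and $0$ otherwise |
| $\mathrm{pay}(t,y,i,o)$ | $-c$ if $i=\omega_j$, and $-co$ otherwise |
| $\mathrm{bet}(t,y)$ | $0$ |

The end states and the unrigged exits are immediate. At a rigged exit, the Q-value is
$$-2c(1-q)-\theta_0a_2\,\epsilon/2.$$
Its minimum over $a_2$ is $-2c/\gamma$, because $(2c/\gamma)(1-\gamma+\gamma q)=\epsilon/2$.

At a pay state, continuing yields $-co$. Exiting is available only if $o=-1$. It yields $-c$ for the rigged coin and $c$ for the other. This gives the listed values.

At a bet state, naming the rigged coin has Q-value $-\gamma c$. The other coin is still fair, so naming it has Q-value $0$.

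Hence these values are $V^*$. The Q-values depend on $\theta$ only at rigged exits, where they vary by $\epsilon$. ∎

**Proof of Lemma 5.** Fix $x_0$, the actions, and a finite abstract path. Within a block, the factors $f(y')/f(y)$ telescope. The first denominator cancels against $w$, and each later block begins with $f=1$. The joint probability of $\theta$ and the path is therefore its probability in $\mathcal M^\circ$ multiplied by
$$2^{-m-1}\prod_{j=0}^m(1+\theta_ju_j).$$
For $j\ge1$, the number $u_j$ is the last value of $y_{\omega_j}/(2L)$ in block $j$, or $0$ if the path has no bet or pay state in that block. The number $u_0$ is $-za_2$ if the path moves from a rigged exit to $\mathrm{end}(z)$ under action $a_2$, and $0$ otherwise.

No $u_j$ depends on $\theta$, so the multiplier sums to one over $\theta$. Finally, rewards are functions of the abstract state. ∎

**Proof of Lemma 6.** Since $\theta$ is constant, $h=0$. Hence $I\le(m+2)\ln2\le3m$.

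A play visits at most $n$ bet states, each with entropy at most $\ln4$. An exit state has entropy at most $q\ln(2e/q)$. The discounted contribution of all exit steps is thus at most
$$\gamma Hq\ln(2e/q)\le\epsilon\ln(2e/\epsilon^2)\le2.$$
All other transitions are deterministic. Therefore $J\le(m+2)\ln2+n\ln4+2\le6n$. ∎

**Proof of Lemma 7.** Start at $\mathrm{bet}(0,(0,0))$ with $\theta$ uniform, which is the distribution $w$. Let player 2 choose $a_2=\theta_j$ at bet states and $a_2=+1$ at pay states. This policy never exits and does not depend on $\omega$. Player 1 receives
$$-c\sum_{t<n}\gamma^{2t+1}o_t,\qquad\text{where }o_t=\theta_j\eta_{a_1}\text{ in round }t.$$

Let $\mathrm E^\circ$ refer to the same policies with uniform $\theta$ and independent fair coins. This law does not depend on $\omega$. Up to the end of round $t$, the law under $\mathcal M^\omega$ has density $Cf(y')$ with respect to it, where $C$ is the product of the final values of $f$ in the earlier blocks. We have
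$$f(y')=f(y)+\frac{\theta_j\eta_{\omega_j}}{2L}\mathbf 1\{|y_{\omega_j}|<L\}.$$
Under $\mathrm E^\circ$, the current signs are independent of $\theta$, of the past, and of the current actions. Consequently,
$$\mathrm E^\omega[o_t]=\frac1{2L}\,\mathrm E^\circ\big[C\,\mathbf 1\{a_1=\omega_j,\ |y_{a_1}|<L\}\big].$$
This identity allows for anything that player 1 infers about $\theta$ from the opponent's calls.

The factor $C$ does not depend on $\omega_j$. Under $\mathrm E^\circ$ it has mean one and is independent of the current block's counters. Averaging over $\omega$ therefore gives
$$\operatorname{avg}_\omega\mathrm E^\omega[o_t]\ge\frac1{4L}\,\mathrm P^\circ\big(|y_{-1}|<L,\ |y_{+1}|<L\big).$$
Each counter is a stopped fair walk of at most $\ell$ steps, so $\mathrm P^\circ(|y_i|=L)\le\ell/L^2\le\frac14$. The right side is thus at least $1/(8L)$.

Since $\gamma\ge\frac12$, we have $\gamma^{2t+1}\ge\gamma^{2H}\ge\frac1{16}$. The average payoff of player 1 is therefore at most
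$$-\frac{cn}{128L}\le-\frac{\epsilon Hn}{1536L}.$$
A deviating player 1 can obtain $V^*=0$ against any policy of player 2. The gap is therefore at least this average loss. ∎

## 6 Extensions

The same method gives two further results, which are proved in the appendices.

We first return to the fixed-weight equilibrium $\boldsymbol\pi^*_{GA}$. Ishibashi et al. treat Q-value similarity and model similarity as alternative criteria. When both hold, the errors multiply in the term of order $H^2$. No similarity of rewards is needed.

**Assumption 2.** If $\phi(s)=\phi(g)$, then $\mathrm{TV}(p(\cdot|s,\boldsymbol a),p(\cdot|g,\boldsymbol a))\le\delta$ for all $\boldsymbol a$.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\mathrm{GAP}(\boldsymbol\pi^*_{GA})\le4\epsilon H+4\epsilon\delta H^2.$$
*If $0<\epsilon\le1-\gamma\le\frac12$ and $1-\gamma\le\delta\le1$, then every blind procedure has expected gap at least $10^{-4}\epsilon\delta H^2$ on some instance satisfying both assumptions.*

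We next consider games without chance. Theorem 2 uses some visible randomness. If there is none and the abstraction preserves rewards, posterior weights remove the horizon altogether.

**Assumption 3.** Transitions are deterministic, $R(s,\boldsymbol a)$ depends on $s$ only through $\phi(s)$, every class has at most $k$ states, and $w$ is uniform on each class.

**Theorem 4.** *Under Assumptions 1 and 3,*
$$\mathrm{GAP}(\boldsymbol\pi_B^*)\le4\epsilon k\ln k.$$

The example in Section 4.1 satisfies Assumption 3 with $k=2$. There, updating the weights reduces the gap from $\Omega(\epsilon H^2)$ to $O(\epsilon)$.

## 7 Conclusion

This paper determines, up to constants, the duality gap that can be guaranteed by learning through a minimax-value abstraction. It is the single-agent loss $\epsilon H$ multiplied by the geometric mean of the hidden and total entropies, each capped at the horizon. The characterization is information-theoretic. The posterior game is large, and we do not claim that the profiles in Theorem 1 can be learned or computed efficiently. The optimal constants and the lower bound for $\epsilon>1-\gamma$ are left open.

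## Appendix A: Proof of Theorem 3

Lemmas 1 and 2 do not use Bayes' rule. They need only that $b_\tau$ is a distribution on $G(x(\tau))$ and that $b_{\tau_t}(s_t)>0$ along every play. They therefore remain valid when each $b_\tau$ is replaced by $w$ restricted to $G(x(\tau))$.

With this choice, $\mathcal M_B$ is $\mathcal M_A$ indexed by histories, and $\boldsymbol\pi^*_{GA}$ plays an equilibrium of each matrix $TV_B(\tau,\cdot)$. Thus (2) applies to it. Assumption 2 and convexity give $d_t\le\delta$, so $D\le\delta H$. This proves the upper bound.

For the lower bound, take the games of Section 5.1 with $\ell=1$, $m=n=\lfloor H\rfloor$ and $L=\lceil2/\delta\rceil$. At a bet state, $|f(y')/f(y)-1|\le1/L$. Each transition law there is within total variation $1/(2L)$ of the fair law, so any two are within $1/L\le\delta$. At an exit state, any two laws are within $q\le1-\gamma\le\delta$. All other abstract transitions are independent of $\theta$. Assumption 2 therefore holds, and Assumption 1 holds by Lemma 4.

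Since $n\ge H/2$ and $L\le3/\delta$, Lemmas 5 and 7 give an instance with expected gap at least $\epsilon\delta H^2/9216$. ∎

## Appendix B: Proof of Theorem 4

Let $\Delta_j$ be the supremum of $|V_B(\tau)-V^*(s)|$ over all $\tau$ with $|\operatorname{supp}b_\tau|\le j$ and all $s\in\operatorname{supp}b_\tau$. Fix such $\tau$ and $s$, and a joint action $\boldsymbol a$. There are two cases.

- All states in the support move to the same abstract state. Then $TV_B=T_sV_B$ at $(\tau,\boldsymbol a)$, and the next support has size at most $j$. Hence $|TV_B(\tau,\boldsymbol a)-Q^*(s,\boldsymbol a)|\le\gamma\Delta_j$.
- The support splits. Then $j\ge2$, and every next support has size at most $j-1$. Hence $|T_gV_B(\tau,\boldsymbol a)-Q^*(g,\boldsymbol a)|\le\Delta_{j-1}$ for each $g$ in the support. Assumption 1 gives $|TV_B(\tau,\boldsymbol a)-Q^*(s,\boldsymbol a)|\le\epsilon+\Delta_{j-1}$.

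Taking matrix-game values, $\Delta_1\le\gamma\Delta_1$ and $\Delta_j\le\max\{\gamma\Delta_j,\epsilon+\Delta_{j-1}\}$. By induction, $\Delta_j\le(j-1)\epsilon$.

For $s,g\in\operatorname{supp}b_\tau$, it follows that
$$|T_sV_B(\tau,\boldsymbol a)-T_gV_B(\tau,\boldsymbol a)|\le\epsilon+2\Delta_k\le2k\epsilon.$$
This difference is zero when $s$ and $g$ move to the same abstract state. Along any play we therefore have
$$|(T_{s_t}V_B-TV_B)(\tau_t,\boldsymbol a_t)|\le2k\epsilon\big(1-P_B(x_{t+1}|\tau_t,\boldsymbol a_t)\big)\le2k\epsilon\ln\frac1{P_B(x_{t+1}|\tau_t,\boldsymbol a_t)}.$$
By (1) and determinism, these logarithms sum to at most $\ln(1/w(s_0))\le\ln k$. Identity (4) with $W=V_B$ now shows that each player's policy in $\boldsymbol\pi_B^*$ guarantees $V_B(\phi(s_0))$ to within $2k\epsilon\ln k$. Adding the two guarantees proves the theorem. ∎
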